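# PAC-Bayes for Stochastic Kernels from a Single Tangent Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the basic PAC-Bayes inequality for stochastic kernels of Rivasplata, Kuzborskij, Szepesvári and Shawe-Taylor (2020), which allows data-dependent priors, unbounded losses and dependent data. It has two parts, one for a single hypothesis drawn from the posterior and one for the posterior average.

We prove both parts in one step, by integrating $1+x\le e^x$ over the set where the theorem fails. The proof uses neither the Donsker–Varadhan formula, nor Jensen's inequality, nor Markov's inequality. It also gives more: the two parts hold together with probability $1-\delta$, with no union bound. As a complement, we give a short proof, with better constants, of the exponential moment bound needed to apply the theorem to an empirical Gibbs prior.

## 1 Introduction

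A randomized learner receives a sample $S$, drawn from a distribution $P$ on a space $\mathcal S$, and returns a distribution $Q_S$ on a hypothesis space $\mathcal H$. We write $\rho[g]=\int g\,d\rho$. In the standard example, $S=(Z_1,\dots,Z_n)$ has independent entries with law $P_1$, and a measurable loss $\ell$ defines the population and empirical losses
$$L(h)=P_1[\ell(h,\cdot)],\qquad \hat L_s(h)=\frac1n\sum_{i=1}^n\ell(h,z_i).$$
One wants to control the gap $L-\hat L_S$, either at a random $H\sim Q_S$ or on average under $Q_S$.

**Priors and posteriors as kernels.** Let $\mathcal K(\mathcal S,\mathcal H)$ be the set of families $(Q_s)_{s\in\mathcal S}$ of probability measures on $\mathcal H$ for which $s\mapsto Q_s(B)$ is measurable for each measurable $B$. The law of $(S,H)$ is denoted $P\otimes Q$. Take a prior $Q^0$ and a posterior $Q$ in $\mathcal K(\mathcal S,\mathcal H)$ and a measurable function $f(s,h)=f_s(h)$, and put $\xi=(P\otimes Q^0)[e^f]$. Theorem 1 of Rivasplata et al. (2020) states that each of
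$$f(S,H)\le \log\frac{dQ_S}{dQ^0_S}(H)+\log\frac{\xi}{\delta}, \tag{1}$$
$$Q_S[f_S]\le \mathrm{KL}(Q_S\Vert Q^0_S)+\log\frac{\xi}{\delta} \tag{2}$$
holds with probability at least $1-\delta$. Suitable choices of $f$ give the classical bounds, such as those of McAllester (1999) and Catoni (2007).

The proofs we know of have two stages. First, Jensen's inequality or the Donsker–Varadhan formula bounds the posterior average by the logarithm of a conditional exponential moment. Then Markov's inequality controls that moment. Inequality (1) needs a second application of Markov's inequality, to a different random variable. We show that the stages need not be separated, and that (1) and (2) need not be treated apart.

## 2 Our Contributions

Our main contribution is the proof of Theorem 1 in Section 3. Beyond the definition of a density, its only ingredient is $1+x\le e^x$, used once. The earlier proofs are already short, so the saving in length is modest. The simplification is that one pointwise inequality replaces the Jensen step and both Markov steps, and there is only one event to bound.

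### 2.1 One event for both bounds

We obtain (1) and (2) *simultaneously* with probability at least $1-\delta$. Neither failure event need contain the other, and combining the two separate statements gives only $1-2\delta$. A learner can therefore certify both the randomized predictor and one hypothesis drawn from it for the price of one certificate.

### 2.2 A short proof for the data-dependent Gibbs prior

To apply the theorem one must bound $\xi$. Suppose that the data are i.i.d., the loss takes values in $[0,b]$, and $Q^0_s(dh)\propto e^{-\gamma\hat L_s(h)}\mu(dh)$ with $\gamma>0$. For $f_s=\lambda(L-\hat L_s)$ with $\lambda>0$, we show in Appendix B that
$$\log\xi\le \frac{b^2\lambda^2}{8n}+\frac{b^2\lambda\gamma}{2n}. \tag{3}$$
At $\lambda=\sqrt n$ the right side is $b^2/8+b^2\gamma/(2\sqrt n)$. For all $n$, $b$ and $\gamma$, this is smaller than the bound
$$2b^2\bigl(1+2\gamma/\sqrt n\bigr)+\log\bigl(1+e^{b^2/2}\bigr)$$
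of Rivasplata et al. (2020, Lemma 3). By Theorem 1, for any posterior $Q$, with probability at least $1-\delta$,
$$Q_S[L]-Q_S[\hat L_S]\le \frac{\mathrm{KL}(Q_S\Vert Q^0_S)+\log(1/\delta)}{\lambda}+\frac{b^2\lambda}{8n}+\frac{b^2\gamma}{2n}.$$
For the Gibbs learner itself, take $Q=Q^0$ and $\lambda=\sqrt{8n\log(1/\delta)}/b$. Then, with probability at least $1-\delta$,
$$\max\Bigl\{L(H)-\hat L_S(H),\ Q_S[L]-Q_S[\hat L_S]\Bigr\}\le \frac{b^2\gamma}{2n}+b\sqrt{\frac{\log(1/\delta)}{2n}}.$$

## 3 The PAC-Bayes theorem for stochastic kernels

Write $r_s=dQ_s/dQ^0_s$, so that $\mathrm{KL}(Q_s\Vert Q^0_s)=Q_s[\log r_s]$. Cancelling the density gives $Q_s[g/r_s]\le Q^0_s[g]$ for $g\ge0$. An inequality whose right side is $+\infty$ counts as true. Appendix A records the standard conventions, including the case where $Q_s$ has a singular part.

**Theorem 1 (Basic PAC-Bayes inequality, joint form).** *Let $P$ be a probability measure on $\mathcal S$, let $Q^0,Q\in\mathcal K(\mathcal S,\mathcal H)$, let $f:\mathcal S\times\mathcal H\to\mathbb R$ be measurable, and put*
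$$\xi=\int_{\mathcal S}Q^0_s[e^{f_s}]\,P(ds).$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $(S,H)\sim P\otimes Q$, both (1) and (2) hold.*

Since (2) involves only $S$, this contains both parts of Theorem 1 of Rivasplata et al. (2020).

**Proof.** We may assume $\xi<\infty$. Fix $s$, and put
$$X_s=f_s-\log r_s-\log(\xi/\delta).$$
Let $B_s$ be the set of $h$ such that (1) or (2) fails at $(s,h)$. If (2) fails, then $B_s=\mathcal H$ and $Q_s[X_s]>0$. Otherwise $B_s=\{X_s>0\}$. Either way $\int_{B_s}X_s\,dQ_s\ge0$, so
$$Q_s(B_s)\ \le\ \int_{B_s}(1+X_s)\,dQ_s\ \le\ Q_s[e^{X_s}]\ \le\ \frac{\delta}{\xi}\,Q^0_s[e^{f_s}]. \tag{4}$$
Integrate over $s\sim P$. The left side becomes the probability of failure, and the right side becomes $\delta$. ∎

The general template of Rivasplata et al. (2020, Theorem 2) follows as in their paper.

**Theorem 2 (Convex form).** *In Theorem 1, let $f=F\circ A$, where $F:\mathbb R^k\to\mathbb R$ is convex and $A:\mathcal S\times\mathcal H\to\mathbb R^k$ is measurable, with $Q_s[A_s]\in\mathbb R^k$ defined for $P$-almost every $s$. With probability at least $1-\delta$ over $S\sim P$,*
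$$F(Q_S[A_S])\le\mathrm{KL}(Q_S\Vert Q^0_S)+\log(\xi/\delta).$$

**Proof.** Jensen's inequality for $F$ gives $F(Q_s[A_s])\le Q_s[f_s]$. Apply (2). ∎

**Remark (all posteriors at once).** Let $m(s)$ be the right side of (4). Suppose that some distribution $\rho$, put in place of $Q_s$, violates (2) at $s$. Then (4) for $\rho$ reads $1\le m(s)$. Now enlarge $B_s$ to $\mathcal H$ whenever $m(s)\ge1$. The bound $Q_s(B_s)\le m(s)$ still holds, so in Theorem 1 we may require (2) for every $\rho$ simultaneously, with the same $\delta$.

## 4 Additional discussion and related literature

The kernel formulation, and (1) and (2) as separate statements in this generality, are due to Rivasplata et al. (2020). For data-free priors, generic forms of (2) appear in Germain et al. (2009), and single-draw bounds go back to Catoni (2007) and Blanchard and Fleuret (2007). The change of measure is that of Csiszár (1975) and Donsker and Varadhan (1975).

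The closest proofs are those of Rivasplata et al. (2020) and Hellström and Durisi (2020), the latter building on Catoni (2007). They work with the variable $f-\log r$, and we take it from them. The two-stage argument is also the one in the survey of Alquier (2021, Theorems 2.1 and 2.7), and in recent work such as Lerasle and Roche (2026, Lemma C.1) and Banerjee and Alquier (2026, Lemma 8.2).

The difference in (4) is where the tangent is placed. Jensen's inequality uses the tangent to the exponential at the posterior mean. That point is random, so a tail bound must follow. We use the tangent at the *threshold*. Its constant term integrates to the failure probability, and its linear term has a nonnegative integral by the definition of failure.

The ingredients are classical. Multiplied by $r_s$, the inequality $1+X_s\le e^{X_s}$ is Young's inequality for $x\log x$. Convex duality of this kind underlies the change-of-measure inequalities of Ohnishi and Honorio (2020), and Liu et al. (2026) study such inequalities for events. Integrating over the set where a bound first fails is the usual way to prove maximal inequalities. Indeed, the joint statement can also be deduced from Jensen's inequality and the inequality of Ville (1939), applied to the two-term martingale $Q_S[e^{X_S}],\,e^{X_S(H)}$. Chugg et al. (2023) use Ville's inequality for uniformity in the sample size. We have not seen the joint statement or the proof (4) in print.

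For Gibbs priors, the original proof combines the log-sum inequality, a transportation inequality, a comparison of partition functions, a stability argument and Hoeffding's lemma. Maurer (2024) already gave a much shorter argument, which fixes $h$ and applies Jensen's inequality and McDiarmid's moment bound to the log-density. It yields $\log\xi\le b^2(\lambda+2\gamma)^2/(8n)$, which exceeds (3) by $b^2\gamma^2/(2n)$.

Appendix B follows Maurer in fixing $h$ and using bounded differences of the log-density. It is also close to Jung et al. (2019, Appendix D), who condition on the output of a private mechanism and apply Azuma's inequality. Lemma 4 is a two-variable version of the usual proof of the lemma of Hoeffding (1963). We do not revisit the max-information and least squares applications of Rivasplata et al. (2020).

## Broader Impact

This note concerns proofs of theoretical guarantees. Its likely use is in teaching and checking PAC-Bayes arguments.

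## References

- P. Alquier (2021). User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216.
- I. Banerjee and P. Alquier (2026). Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.
- G. Blanchard and F. Fleuret (2007). Occam's hammer. *COLT*.
- O. Catoni (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS.
- B. Chugg, H. Wang and A. Ramdas (2023). A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *JMLR*. arXiv:2302.03421.
- I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- M. Donsker and S. Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.
- P. Germain, A. Lacasse, F. Laviolette and M. Marchand (2009). PAC-Bayesian learning of linear classifiers. *ICML*.
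- F. Hellström and G. Durisi (2020). Generalization bounds via information density and conditional information density. arXiv:2005.08044.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld (2019). A new analysis of differential privacy's generalization guarantees. arXiv:1909.03577.
- M. Lerasle and A. Roche (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.
- Y. Liu, Y. Fan and D. Gündüz (2026). Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999.
- A. Maurer (2024). Generalization of Hamiltonian algorithms. arXiv:2405.14469.
- D. McAllester (1999). PAC-Bayesian model averaging. *COLT*.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
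- Y. Ohnishi and J. Honorio (2020). Novel change of measure inequalities with applications to PAC-Bayesian bounds and Monte Carlo estimation. arXiv:2002.10678.
- O. Rivasplata, I. Kuzborskij, C. Szepesvári and J. Shawe-Taylor (2020). PAC-Bayes analysis beyond the usual bounds. *NeurIPS*. arXiv:2006.13057.
- J. Ville (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

## A Measure-Theoretic Conventions

This appendix checks that the quantities in (1) and (2) are well defined. The same checks underlie any proof of these inequalities.

**Densities.** By the Lebesgue decomposition, $Q_s$ has a finite density $r_s$ with respect to $Q^0_s$ outside a $Q^0_s$-null set. Put $r_s=\infty$ on that set. Then $r_s>0$ holds $Q_s$-almost surely, and for measurable $g:\mathcal H\to[0,\infty)$,
$$Q_s[g/r_s]=Q^0_s\bigl[g\,\mathbf 1_{\{0<r_s<\infty\}}\bigr]\le Q^0_s[g].$$

**Integrals.** The negative part of $\log r_s$ is at most $1/r_s$, so it is $Q_s$-integrable. Thus $Q_s[\log r_s]$ is defined and equals the KL divergence, including in the singular case. If the divergence is infinite, (2) holds by convention. If it is finite, $\log r_s$ is integrable, so the subtraction giving $Q_s[X_s]>0$ in the proof is legitimate.

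When $\xi<\infty$, we have $Q^0_s[e^{f_s}]<\infty$ for $P$-almost every $s$. For such $s$ with finite divergence, the bound $f_s\le\log r_s+e^{f_s}/r_s$ shows that $Q_s[f_s]$ exists in $[-\infty,\infty)$. The exceptional null set is ignored.

**Events.** To speak of the probability of (1), one takes a version of $r_s(h)$ that is jointly measurable in $(s,h)$. Such a version exists, for instance, when the sigma-algebra of $\mathcal H$ is countably generated. The set $\{(s,h):h\in B_s\}$ is then measurable, because integration against a kernel preserves measurability.

For (2) alone no such version is needed. By the remark in Section 3, its failure set lies in the measurable set $\{m\ge1\}$, whose probability is at most $P[m]=\delta$.

## B Proof of the bound for Gibbs priors

We prove a bound for every prior with a stable density, and then specialize it.

**Lemma 3.** *Let $P=P_1^n$ and let the loss take values in $[0,b]$. Let $Q^0_s(dh)=q(s,h)\mu(dh)$, with $\mu$ sigma-finite and $q:\mathcal S\times\mathcal H\to(0,\infty)$ measurable. Suppose that $q(s,h)\le e^{\epsilon}q(s',h)$ for all $h$ whenever $s$ and $s'$ differ in one entry. Then, for $f_s=\lambda(L-\hat L_s)$ with $\lambda>0$,*
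$$\log\xi\le\frac{\lambda^2b^2}{8n}+\frac{\lambda b\epsilon}{4}.$$

The proof applies the following estimate once for each entry of the sample.

**Lemma 4.** *Let $U$ and $V$ be random variables with values in intervals of lengths $a$ and $\epsilon$ respectively, and let $\mathbb E[U]=0$. Then*
$$\mathbb E[e^{U+V}]\le e^{a^2/8+a\epsilon/4}\,\mathbb E[e^V].$$

**Proof.** The function $\psi(u,v)=\log\mathbb E[e^{uU+vV}]$ is smooth, and $\partial_u\psi(0,0)=0$. Under the probability measure with density proportional to $e^{uU+vV}$,
$$\partial_u^2\psi=\operatorname{Var}(U)\le \frac{a^2}{4},\qquad \partial_v\partial_u\psi=\operatorname{Cov}(U,V)\le \frac{a\epsilon}{4}.$$
Here we used Cauchy–Schwarz and the fact that a standard deviation is at most half the length of the range. Hence $\partial_u\psi(u,1)\le a\epsilon/4+ua^2/4$ for $u\ge0$. Integrate over $u\in[0,1]$. ∎

**Proof of Lemma 3.** Fix $h$, and put
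$$U_i=\frac\lambda n\bigl(L(h)-\ell(h,Z_i)\bigr),\qquad a=\frac{\lambda b}{n},\qquad c=\frac{a^2}{8}+\frac{a\epsilon}{4}.$$
Given all entries except $Z_k$, Lemma 4 applies to $U_k$ and $V=\log q(S,h)$. Therefore
$$\mathbb E\bigl[e^{U_1+\dots+U_k}q(S,h)\bigr]\le e^{c}\,\mathbb E\bigl[e^{U_1+\dots+U_{k-1}}q(S,h)\bigr].$$
Using this for $k=n,\dots,1$ gives
$$\mathbb E\bigl[e^{f(S,h)}q(S,h)\bigr]\le e^{nc}\,\mathbb E[q(S,h)].$$
Integrate against $\mu(dh)$. By Tonelli's theorem, $\xi\le e^{nc}$, as claimed. ∎

**Proof of (3).** The Gibbs density is $q(s,h)=e^{-\gamma\hat L_s(h)}/\mu[e^{-\gamma\hat L_s}]$. The measure $\mu$ is finite, because the loss is bounded and the normalizer is finite. Changing one entry of $s$ changes the numerator and the denominator each by a factor between $e^{-\gamma b/n}$ and $e^{\gamma b/n}$, as observed by McSherry and Talwar (2007). Lemma 3 with $\epsilon=2\gamma b/n$ gives (3). ∎
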